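# Limits of Precise and Fast Polynomial Arithmetic with Tristate Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tristate numbers (tnums) record which bits of a value are known, and the Linux BPF analyzer depends on them. Tnum addition can be computed optimally in a few instructions. This paper asks how far such optimality extends to other arithmetic. For every fixed integer polynomial of degree at least three, such as $xyz$ or $x^3$, we prove that it is NP-hard to tell whether the optimal $n$-bit result has at most $n^{1/2+\varepsilon}$ unknown bits or at most $n^{1/2+\varepsilon}$ known bits. Under the Exponential Time Hypothesis, the same task with threshold $n/\log n$ requires time $2^{n/\mathrm{polylog}\,n}$, close to the cost of enumerating all inputs. Degree three is the exact boundary for univariate polynomials, monomials, and expressions that use each variable once: in degree at most two, their optimal operators take polynomial time. For arbitrary quadratics we recover every known bit that has an inverse-polynomial margin, and leave the exact problem open.

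**Index Terms**—Abstract domains, Known bits, Optimal abstract operators, Lower bounds

## I. Introduction

Compilers and kernel sandboxes track the bits of a variable that are the same in every execution. The Linux BPF analyzer stores this information in a *tnum*, a word whose digits (*trits*) are $0$, $1$, or unknown ($\mu$). A known bit that the analyzer misses can cause it to reject a safe program.

Vishwanathan, Shachnai, Narayana, and Nagarakatte [1] proved that the kernel's constant-time addition and subtraction are optimal. They also gave a sound but suboptimal multiplication, and asked how to exploit correlated unknown bits and how to treat many operands at once. Edamana, Kurur, and Cheramangalath [2] have since made multiplication more precise.

Improving single instructions is not enough, because optimality does not survive composition. For example, if $x$ is abstracted by $\mu\mu1$, then $x^2 \bmod 8$ is always $001$. Even a perfect multiplication operator, given $\mu\mu1$ twice, returns $\mu\mu1$. One would therefore like operators for whole expressions. Enumeration provides them in time $2^{O(n)}$ at width $n$. This paper studies when an analyzer can do better, and makes the following contributions.

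- *Degree three is hard* (§III). Fix any integer polynomial of degree at least three and any $0<\varepsilon<1/2$. Unless P = NP, every sound polynomial-time operator has inputs on which it finds at most $n^{1/2+\varepsilon}$ known bits, although all but $n^{1/2+\varepsilon}$ bits are known. Under the Exponential Time Hypothesis (ETH), a loss of $n-o(n)$ bits persists at running time $2^{n/\log^c n}$, for some constant $c$.
- *The degree bound is sharp* (§IV). We give optimal polynomial-time operators for a class of quadratics that includes all univariate ones and all those that use each variable once. For bits known with an inverse-polynomial margin, we obtain a dichotomy covering every polynomial.

Thus, unless P = NP, no polynomial-time way of tracking correlations makes two successive multiplications even roughly optimal. All results are asymptotic in $n$; we make no claim about the cost at $n=64$.

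## II. Background

### A. The Tnum Abstract Domain

A tnum $P$ is a pair of $n$-bit words, a value $P.v$ and a mask $P.m$, with no common set bit. Its concretization $\gamma(P)$ contains the words obtained by adding any subset of the mask bits to $P.v$. The abstraction $\alpha(S)$ of a nonempty set has a known trit exactly where all members of $S$ agree.

**Definition 1 (Optimal operator).** For $p\in\mathbb Z[x_1,\dots,x_r]$, let
$$p^\#(P_1,\dots,P_r)=\alpha\big(\{p(x)\bmod 2^n : x_s\in\gamma(P_s)\text{ for all }s\}\big).$$
An operator is *sound* if every trit it reports as known is known in $p^\#$ with the same value.

This is the best transformer of abstract interpretation [3]. Throughout, $p$ is fixed and the tnums are the input. Constants may depend on $p$.

### B. Hardness Assumptions

The letter $\varphi$ denotes a 3-CNF formula with $m\ge4$ clauses. By the sparsification lemma, ETH implies that satisfiability cannot be decided in time $2^{o(m)}$ [10].

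A *signed graph* is a loopless multigraph with a sign $\sigma=\pm1$ on each edge. An assignment of $\pm1$ to the vertices *violates* an edge if the product at its ends differs from $\sigma$. We use Dinur's quasi-linear PCP theorem [11], followed by the standard linear-size gadget and degree reductions [12], in this form.

**Theorem 2 (Gap instances [11], [12]).** There are constants $\Delta$ and $g>0$ such that, from $\varphi$, one can compute in polynomial time a signed graph and an integer $f\ge0$ with the following properties. The graph has maximum degree at most $\Delta$ and at least $f+gN$ edges. Its vertices are $0,\dots,N-1$, where $N$ is a power of two and $m\le N\le m\,\mathrm{polylog}\,m$. If $\varphi$ is satisfiable, some assignment violates at most $f$ edges. Otherwise every assignment violates at least $f+gN$ edges.

### C. Digit Polynomials

For $F\in\mathbb Q[T]$, let $[T^t]F$ be its $t$-th coefficient and $\|F\|$ the sum of the absolute values of its coefficients. Let $\mathrm{neg}(F)$ be the same sum over the negative coefficients only. Then $\|FG\|\le\|F\|\|G\|$ and $|\mathrm{neg}(F)-\mathrm{neg}(G)|\le\|F-G\|$. Also, $\mathrm{neg}$ is additive on polynomials with disjoint supports.

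In an identity between polynomials, $O(\delta)$ denotes a polynomial of norm $O(\delta)$. We write $e_s$ for the $s$-th unit vector.

## III. Hardness of Abstract Arithmetic in Degree at Least Three

Fix $p$ of degree $d\ge3$, and let $p_d$ be its homogeneous part of degree $d$. We build the operands as polynomials in $T$ and then substitute $T=2^R$. Lemmas 4–6 are proved in §VII.

***An example.*** At $T=2^4$, the polynomials $2T+1$ and $2T-1$ become $0010\,0001$ and $0001\,1111$. The upper bits of the low block display the sign of the constant coefficient. With wider blocks, almost every bit of a word is such a sign bit.

**Lemma 3 (Digit lemma).** Let $F=\sum f_tT^t\in\mathbb Z[T]$ with all $|f_t|\le2^{w-1}$, and let $R>w\ge1$. For each $t$,
$$F(2^R)\equiv(f_t+\vartheta)2^{Rt}\pmod{2^{R(t+1)}}\quad\text{for some }|\vartheta|<\tfrac12 .$$
Consequently:

1. Bits $Rt+w,\dots,R(t+1)-1$ of $F(2^R)$ are all $0$ if $f_t>0$, and all $1$ if $f_t<0$.
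2. If $1\le f_t<2^u$ and $u<w$, then bit $Rt+u$ is $0$.

*Proof.* The terms above $t$ vanish modulo $2^{R(t+1)}$. The terms below $t$ have total absolute value at most $2^{w-1}2^{Rt}/(2^R-1)<2^{Rt}/2$. ∎

***Key proof technique.*** We make the sign of almost every output coefficient hard to determine. Add to operand $i$ a long, very small polynomial $\zeta\sum_t(\omega+z_t)T^t$, where the $z_t$ are unknown bits. To first order, the output changes by this polynomial times $q=\partial p_d/\partial x_i$, evaluated at the remaining operands $W$. Away from the ends, every coefficient of this product has the same minimum over $z$, namely $\zeta$ times
$$\omega\,q(W)(1)-\mathrm{neg}(q(W)).$$
We place further unknown bits in $W$ so that the second term is hard to maximize, while the first stays almost constant and acts as a threshold.

The source of hardness is a problem about one convolution. For a set $J$ of exponents and $y\in\{0,1\}^J$, put $S_y=\sum_{t\in J}(2y_t-1)T^t$.

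**Lemma 4 (Hard convolution lemma).** From $\varphi$ one can compute in polynomial time an integer $D\le m\,\mathrm{polylog}\,m$, a nonzero $C\in\mathbb Z[T]$ of degree below $D$, a nonempty set $J\subseteq[0,D)$, and rationals $\theta$ and $\rho\ge1/\mathrm{polylog}\,m$. They satisfy $\rho\|C\||J|\le\theta\le\|C\||J|$, and:

1. If $\varphi$ is satisfiable, then $\mathrm{neg}(CS_y)\ge\theta+\rho\|C\||J|$ for some $y$.
2. Otherwise $\mathrm{neg}(CS_y)\le\theta-\rho\|C\||J|$ for all $y$.

Since $q$ has degree at least two, it can multiply the known polynomial $C$ by the unknown polynomial $S_y$. This is where $d\ge3$ is used. To stabilize the threshold, we add a large mass spread thinly over many coefficients. It dominates $q(W)(1)$ but hardly affects $\mathrm{neg}(q(W))$.

**Lemma 5 (Derivative lemma).** After possibly replacing $p$ by $-p$, there are indices $i,j$ with the following property, where $q=\partial p_d/\partial x_i$. From $\varphi$ one can compute in polynomial time $W\in\mathbb Q[T]^r$, a set $I$ of exponents at which $W_j$ has coefficient zero, a power of two $\eta\le1$, and rationals $0<\omega\le\frac12$ and $\Gamma>0$. For $y\in\{0,1\}^I$ put
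$$W_y=W+\eta\sum_{t\in I}y_tT^te_j,\qquad h(y)=\omega\,q(W_y)(1)-\mathrm{neg}(q(W_y)).$$

1. For all $y$, we have $\omega\,q(W_y)(1)\ge\Gamma$.
2. If $\varphi$ is satisfiable, then $h(y)\le-\Gamma$ for some $y$. Otherwise $h(y)\ge\Gamma$ for all $y$.
3. The entries of $W_y$ have degree at most $m\,\mathrm{polylog}\,m$. Their norms, $1/\eta$, and $1/\Gamma$ are polynomially bounded in $m$.

Adding the bits $z_t$ and scaling to integers gives the next lemma.

**Lemma 6 (Broadcast lemma).** From $\varphi$ and an integer $K\ge2$, one can compute in time $\mathrm{poly}(m,K)$ integers $\Lambda$ and $w=O(\log\Lambda)$, with $Km\le\Lambda\le Km\,\mathrm{polylog}\,m$, and a vector $\xi\in\mathbb Z[T]^r$ of degree below $\Lambda$ that depends on a set of unknown bits. They satisfy:

1. Each unknown bit, when set, adds a power $2^u$ to one coefficient of $\xi$. No other bit affects that coefficient, and it lies in $[1,2^u)$ when the bit is clear.
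2. All coefficients of $\xi$ and $p(\xi)$ have absolute value at most $2^{w-1}$.
3. Let $\Lambda/(2K)\le t<\Lambda$. If $\varphi$ is satisfiable, $[T^t]p(\xi)$ takes both positive and negative values. Otherwise it is always positive or always negative.

Together, these lemmas yield the reduction.

**Theorem 7 (Hardness of every polynomial of degree at least three).** Let $\deg p\ge3$. From $\varphi$ and $K\ge2$ one can compute, in time $\mathrm{poly}(m,K)$, tnums $P_1,\dots,P_r$ of width $n$ with
$$m\le n\le K^2m\,\mathrm{polylog}(Km),$$
such that:

1. If $\varphi$ is satisfiable, $p^\#(P_1,\dots,P_r)$ has at most $n/K$ known trits.
2. Otherwise it has at most $n/K$ unknown trits.

*Proof.* Apply Lemma 6, and put $R=2Kw$ and $n=R\Lambda$. Let $P_s.v$ be $\xi_s(2^R)\bmod2^n$ with all unknown bits clear. An unknown bit that adds $2^uT^t$ to $\xi_s$ becomes bit $Rt+u$ of $P_s.m$. Here $u<w$, so Lemma 3(2) shows that the value has a zero at this position. Thus $P_s$ is a tnum, and its members are exactly the words $\xi_s(2^R)\bmod 2^n$.

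The outputs are the words $p(\xi)(2^R)\bmod2^n$. Consider the positions $Rt+u$ with $\Lambda/(2K)\le t<\Lambda$ and $w\le u<R$. There are at least $(1-\frac1{2K})^2n\ge n-n/K$ of them. By Lemmas 3(1) and 6(3), all are unknown if $\varphi$ is satisfiable, and all are known otherwise. ∎

**Corollary 8 (Limits on precision and speed).** Let $\deg p\ge3$. Consider distinguishing inputs on which $p^\#$ has at most $\tau(n)$ known trits from inputs on which it has at most $\tau(n)$ unknown trits.

1. For $\tau(n)=n^{1/2+\varepsilon}$, with any fixed $0<\varepsilon<1/2$, this is NP-hard.
2. Under ETH, there is a constant $c$ such that, for $\tau(n)=n/\log n$, it cannot be done in time $O(2^{n/\log^cn})$.

*Proof.* For (1), take $K=m^{\lceil1/\varepsilon\rceil}$. For large $m$ we have $n\le K^{2+2\varepsilon}$, so $n/K\le n^{1/2+\varepsilon}$. For (2), take $K=\lceil\log^2m\rceil$. Then $n\le m\,\mathrm{polylog}\,m$, and $K\ge\log n$ for large $m$. For a large enough $c$, we have $n/\log^cn=o(m)$. ∎

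A sound operator reports at most $\tau(n)$ known trits on inputs of the first kind. If it runs in polynomial time in case (1) and P ≠ NP, or within the bound of case (2) and ETH holds, it must do the same on infinitely many inputs of the second kind. This is the loss stated in §I.

## IV. Optimal Abstract Arithmetic in Degree Two

This section shows that the hypothesis on the degree cannot be weakened. Lemmas 10 and 11 are proved in §VII.

**Definition 9 (Separable polynomials).** A polynomial is *separable* if it is a polynomial of degree at most one plus a sum of *blocks* on pairwise disjoint sets of variables. A block is either $\ell\ell'$ or $c\ell^2$, where $c$ is an integer and $\ell,\ell'$ are integer linear forms with no common variable.

Examples are $(x+3y)(z-w)+5x$ and $(x-y)^2+z^2$. Univariate polynomials and monomials of degree at most two are separable. By induction on the expression, so are *read-once* expressions of degree at most two. These are built from $+,-,\times$ and integer constants, using each variable once.

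***Key proof technique.*** We remove the wraparound and then find the range of an integer-valued function. Let $\deg p\le2$, fix an output position $k$, and put $Q=2^{k+1}$. In terms of the unknown input bits $b_u$, the output is a multilinear quadratic $F(b)$. If $u$ and $v$ have positions $|u|$ and $|v|$ in their operands, the coefficient $F_{uv}$ of $b_ub_v$ is an entry of the Hessian of $p$ times $2^{|u|+|v|}$.

**Lemma 10 (Unwrapping lemma).** Let $\deg p\le2$. In polynomial time one can either conclude that trit $k$ is unknown, or partition the assignments into $O(1)$ subcubes. For each subcube one obtains an integer multilinear quadratic $G$ in the free bits such that:

1. $G\equiv F\pmod Q$ on the subcube.
2. $G_{uv}=0$ if $Q$ divides $F_{uv}$, and $G_{uv}=F_{uv}$ otherwise.
3. Flipping one bit changes $G$ by less than $2^k$.

By (3), a flip changes $\lfloor G/2^k\rfloor$ by at most one. This gives the *range test*: trit $k$ is known exactly when $\lfloor\min G/2^k\rfloor=\lfloor\max G/2^k\rfloor$ on every subcube and these integers all have the same parity. That parity is the trit.

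**Lemma 11 (Range lemma).** If $p$ is separable, then $\min G$ and $\max G$ can be computed in polynomial time.

The range test and Corollary 8 now give the following.

**Theorem 12 (Exact dichotomy).** If $p$ is separable, $p^\#$ is computable in polynomial time. In particular, let $p$ be univariate, a monomial, or read-once. Then computing $p^\#$ takes polynomial time if $\deg p\le2$, and is NP-hard otherwise.

This does not cover quadratics such as $x^2+xy+y^2$. For them we can handle every bit that is not very close to flipping. Say that trit $k$ is *known with margin $\delta$* if it is known and every output is at distance at least $\delta2^k$ from all multiples of $2^k$.

**Theorem 13 (Dichotomy with a margin).** If $\deg p\le2$, then for every constant $c$ some sound polynomial-time operator reports all trits known with margin $n^{-c}$. If $\deg p\ge3$, there is a constant $c$ for which no such operator exists, unless P = NP.

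*Proof.* Let $\deg p\le2$ and apply Lemma 10. Delete from $G$ the quadratic terms with $|u|+|v|<k-h$. This changes $G$ by at most $E=O(n2^{k-h})$. Choose $h=O(\log n)$ so that $2E<n^{-c}2^k$.

The remaining quadratic terms satisfy $k-h\le|u|+|v|\le k$. Order the bits by the distance of their position from $k/2$. Interacting bits are then $O(h)$ places apart. A dynamic program that remembers the last $O(h)$ bits finds the minimum and maximum in polynomial time. Widen this range by $E$ on each side and apply the range test. The result is sound. Its endpoints are within $2E$ of the true ones, so it succeeds at margin $n^{-c}$.

Let $\deg p\ge3$ and use the proof of Theorem 7 with $K=2$ and $k=R(\Lambda-1)+w$. If $\varphi$ is satisfiable, trit $k$ is unknown. Otherwise Lemma 3 shows that it is known with margin $2^{-w-1}=n^{-O(1)}$. The operator would therefore decide satisfiability. ∎

## V. Related Work

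**Bit-level operators.** Regehr and Duongsaa [4] derived sound arithmetic for this domain. The closest works are [1] and [2]. Both prove addition optimal, and neither gives a complexity lower bound. Solvers have been used to test [8] and to synthesize [9] known-bits operators.

**Best transformers.** Symbolic abstraction [5]–[7] handles whole blocks of code using a decision procedure. Theorem 7 applies to all such methods, already for one fixed block of two multiplications.

**Hardness results.** Detecting hazards in ternary circuit evaluation is NP-hard when the circuit is part of the input [16]. Manders and Adleman [15] proved NP-completeness for quadratic Diophantine equations of a fixed shape with large input coefficients. Their problem asks whether a given value is attained, whereas ours asks whether individual bits vary. We know of no earlier published lower bound for tnum operators of fixed polynomials.

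**Techniques.** Kronecker substitution and Sidon sequences are classical. Routing constraints through a permutation network [13] is borrowed from short PCPs [14]. Convex-hull pruning is standard in low-rank quadratic optimization; see, for example, [17].

## VI. Conclusion

Unless P = NP, no polynomial of degree three or more has a sound polynomial-time tnum operator that is always close to optimal. Under ETH, enumeration is the fastest way to get such precision, up to a polylogarithmic factor in the exponent. Separable quadratics have optimal polynomial-time operators. Whether all quadratics do remains open.

## VII. Supplementary Material

### A. Proof of the Hard Convolution Lemma (Lemma 4)

***Routing.*** Take the graph of Theorem 2 and write $N=2^h$. Orient its edges, and split them greedily into at most $2\Delta-1$ matchings. Extend each matching, viewed as a map from tails to heads, to a permutation of $[0,N)$.

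The Beneš network expresses any such permutation as a composition of $2h-1$ permutations, where stage $s$ moves each point by $0$ or $\pm2^{|h-s|}$. The stages can be found in polynomial time [13].

Put the original vertices in layer $0$, at their own positions. Create one further layer for each matching and each stage. Replace every edge by a path that starts at its tail, follows its route through the layers of its matching, and returns to its head in layer $0$. The first edge of the path keeps the original sign, and the others get sign $+1$.

Given values at the ends of a path, the least number of violations on it is one if the original edge is violated, and zero otherwise. So the minimum number of violations is unchanged. The new graph has $O(Nh)$ vertices, with at most one at each position of each layer.

***Types and rules.*** The *label* of an edge consists of its tail layer, its head layer, its change of position $\delta$, and its sign $\sigma$. The *type* of a vertex consists of its layer, its set of outgoing labels, and its set of incoming labels. Each layer meets $O(1)$ labels, so there are $k_0=O(h)$ types.

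A *rule* is a pair of types $(k,k')$ together with a label that is outgoing for $k$ and incoming for $k'$. The two layers differ, so $k\ne k'$. Let $R_0=\mathrm{poly}(h)$ be the number of rules.

A rule *matches* a vertex of type $k$ at position $x$ with a vertex of type $k'$ at position $x+\delta$. Every match is an edge with the rule's label: the first vertex has such an edge, and only one vertex occupies its destination. Conversely, each edge arises from exactly one match.

***The polynomials.*** Number the types from $0$, and set $a_k=k+2k_0k^2$, which is less than $A_0=3k_0^3$. The sum $a_k+a_l$ determines $k+l$ and $k^2+l^2$, and hence the unordered pair $\{k,l\}$.

Give a vertex of type $k$ at position $x$ the exponent $x+4Na_k$. These exponents are distinct; let $J$ be their set. For rule number $s\in\{1,\dots,R_0\}$, define
$$C_s=T^{12NA_0s}\big(T^{\delta-4Na_k}+\sigma T^{-4Na_{k'}}\big).$$
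The exponents of $C_sS_y$ are at distance less than $6NA_0$ from $12NA_0s$. Different rules therefore have disjoint supports.

The product $C_sS_y$ is a sum of two shifted, signed copies of $S_y$. Vertex $(x,l)$ of the first copy meets vertex $(x',l')$ of the second exactly when
$$x+\delta-x'=4N(a_{l'}+a_k-a_l-a_{k'}).$$
The left side has absolute value below $2N$, so both sides vanish. Hence $\{l',k\}=\{l,k'\}$, and $k\ne k'$ forces $l=k$ and $l'=k'$. Thus the collisions are exactly the matches.

A collision has absolute value $2$ if the assignment $2y-1$ satisfies the edge, and $0$ otherwise. Put $C=(1-T^{12NA_0(R_0+1)})\sum_sC_s$. The first factor creates a disjoint negated copy, so
$$\mathrm{neg}(CS_y)=\sum_s\|C_sS_y\|=2R_0|J|-2\,(\text{number of violated edges}).$$

We have $\|C\|=4R_0$. Set $\theta=2R_0|J|-2f-gN$ and $\rho=gN/(\|C\||J|)$. Both cases of the lemma follow from Theorem 2. There are at most $R_0|J|$ matches, so $f+gN\le R_0|J|$ and $\theta\ge gN$. Finally, all exponents lie below some $D=O(NA_0R_0)$. ∎

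### B. Proof of the Derivative Lemma (Lemma 5)

***The base point.*** Choose $i,j$ so that $q=\partial p_d/\partial x_i$ and $q'=\partial q/\partial x_j$ are nonzero. The product $qq'$ is homogeneous of odd degree $2d-3$, so it is positive at some $v\in\mathbb Z^r$. After possibly negating $p$, both $a=q(v)$ and $a'=q'(v)$ are positive. Put
$$\kappa=\frac{(d-2)a'}2>0,\qquad\lambda=\frac{\kappa}{(d-1)a}.$$

Apply Lemma 4. Let $\epsilon=c_0\rho$, where $c_0>0$ is a sufficiently small rational depending only on $p$. The $O(\cdot)$ constants below do not depend on $c_0$. Let $\beta=\epsilon/\|C\|$, and let $\eta$ be the power of two with $\epsilon^2/2<\eta|J|\le\epsilon^2$.

***Planting the convolution.*** Define
$$\hat C=\beta T^DC,\qquad Y=\eta T^{2dD}\sum_{t\in J}y_tT^t,\qquad U=\eta T^{2dD}\sum_{t\in J}T^t,$$
$$A=1+\hat C-\lambda\hat CU,\qquad X_y=Av+Ye_j.$$
Here $\|\hat C\|=\epsilon$ and $\|Y\|,\|U\|\le\epsilon^2$. Taylor expansion and homogeneity give
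$$\begin{aligned}q(X_y)&=aA^{d-1}+a'A^{d-2}Y+O(\epsilon^4)\\&=a(1+\hat C)^{d-1}+a'Y+\kappa\hat C(2Y-U)+O(\epsilon^4).\end{aligned}$$

The three explicit terms are supported in $[0,2dD)$, $[2dD,(2d+1)D)$, and $[(2d+1)D,\infty)$, respectively. The second has no negative coefficient. The third is a shift of $\kappa\beta\eta\,CS_y$. With the known number $\nu_0=\mathrm{neg}(a(1+\hat C)^{d-1})=O(\epsilon)$, we obtain
$$\mathrm{neg}(q(X_y))=\nu_0+\kappa\beta\eta\,\mathrm{neg}(CS_y)+O(\epsilon^4).\tag{1}$$

***Adding the diffuse mass.*** Let $M=\lceil\epsilon^{-4}\rceil$, $L=DM^d$, and $D_1=d(2d+3)D$. Note that $D_1$ exceeds $\deg q(X_y)$. Define
$$B=\frac ML\,T^{D_1}(1+T+\dots+T^{L-1}),\qquad W=(A+B)v,\qquad I=2dD+J.$$
Neither $A$ nor $B$ has a term with exponent in $I$. Identifying $I$ with $J$, we have $W_y=X_y+Bv$.

Expand $q(x+sv)=\sum_{k=0}^{d-1}s^kq_k(x)$. Then $q_0=q$ and $q_k(v)=\binom{d-1}ka>0$. For $k\ge1$, the polynomial $F_k=q_k(X_y)$ has norm $O(1)$ and degree $O(D)$. Moreover, $F_k(1)=q_k(v)+O(\epsilon)>0$.

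For every $t\ge0$ we have $\|(1-T^t)B^k\|\le2tM^k/L$. Summing over the terms of $F_k$ gives
$$\|B^kF_k-F_k(1)B^k\|=O(DM^{d-1}/L)=O(\epsilon^4).$$
So, up to $O(\epsilon^4)$, the difference $q(W_y)-q(X_y)$ has nonnegative coefficients and is supported above $\deg q(X_y)$. Therefore (1) also holds with $W_y$ in place of $X_y$. On the other hand,
$$q(W_y)(1)=q(Mv+X_y(1))=aM^{d-1}(1+O(\epsilon^4)).$$

***The threshold.*** Set $\omega=(\nu_0+\kappa\beta\eta\theta)/(aM^{d-1})$. It is positive and $O(\epsilon)$, hence at most $1/2$. Then
$$\omega\,q(W_y)(1)=\nu_0+\kappa\beta\eta\theta+O(\epsilon^4),$$
$$h(y)=\kappa\beta\eta\big(\theta-\mathrm{neg}(CS_y)\big)+O(\epsilon^4).$$

Let $\Gamma=\kappa\rho\epsilon^3/4$, so that $\kappa\beta\eta\,\rho\|C\||J|\ge2\Gamma$. Since $\epsilon^4=c_0\rho\epsilon^3$, both error terms are at most $\Gamma$ when $c_0$ is small. Claims 1 and 2 now follow from Lemma 4. Claim 3 holds because $1/\epsilon\le\mathrm{polylog}\,m$. ∎

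### C. Proof of the Broadcast Lemma (Lemma 6)

The statement is unchanged by negating $p$, so we may apply Lemma 5. Choose $D_2$ with $m\le D_2\le m\,\mathrm{polylog}\,m$ that exceeds $d$ times the degree of every entry of every $W_y$. Put $\Lambda=4KD_2$ and
$$Z=\sum_{D_2\le t<\Lambda}(\omega+z_t)T^t,\qquad V=W_y+\zeta Ze_i,$$
where the $z_t$ are new unknown bits and $\zeta\le1$ is a power of two.

For $0\le t<\Lambda$, let the $t$-th coefficient of $\xi_s$ be $\lfloor2^b[T^t]V_s\rfloor+1$. Then $\|2^{-b}\xi_s-V_s\|\le\Lambda2^{-b}$. After division by $2^{bd}$, the parts of $p$ of degree below $d$ carry a factor of at most $2^{-b}$. Hence
$$2^{-bd}p(\xi)=p_d(W_y)+\zeta Zq(W_y)+O\big((\zeta^2+2^{-b})\Lambda^{O(1)}\big).$$
Choose first $\zeta=\Lambda^{-O(1)}$ and then $b=O(\log\Lambda)$ so that the error is at most $\zeta\Gamma/2$, and so that $2^b\zeta$ and $2^b\eta$ are at least $4$. Claim 2 then holds with $w=O(\log\Lambda)$.

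A bit $y_t$ adds $2^b\eta$ to a coefficient that is otherwise $1$. A bit $z_t$ adds $2^b\zeta$ to a coefficient that is otherwise $\lfloor2^b\zeta\omega\rfloor+1\in[1,2^b\zeta)$. The $y$-bits occur below exponent $D_2$ and the $z$-bits do not. This proves claim 1, also when $i=j$.

Now let $2D_2\le t<\Lambda$. Then $[T^t]p_d(W_y)=0$, and
$$[T^t]\,Zq(W_y)=\omega\,q(W_y)(1)+\sum_{0\le s<D_2}z_{t-s}\,[T^s]q(W_y).$$
The bits $z_{t-s}$ are independent, so the minimum over $z$ is $h(y)$.

If $\varphi$ is unsatisfiable, this coefficient is always at least $\Gamma$. If $\varphi$ is satisfiable, it is at most $-\Gamma$ for some $(y,z)$, and at least $\Gamma$ for $z=0$. After multiplication by $\zeta$, an error of $\zeta\Gamma/2$ changes none of these signs. This proves claim 3. ∎

### D. Proof of the Unwrapping Lemma (Lemma 10)

Call a bit $u$ *high* if $|u|>k/2$, and *low* otherwise. If $u$ and $v$ are both high, then $Q\mid F_{uv}$.

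By summing a geometric series, choose a constant $c_1$ such that, for each $u$,
$$\sum_{v:\ |u|+|v|<k-c_1}|F_{uv}|\le Q/16.$$
Call a pair *near* if $Q\nmid F_{uv}$ and $|u|+|v|\ge k-c_1$. For a near pair, $F_{uv}$ is at distance at least $2^{k-c_1}$ from $Q\mathbb Z$.

***Few bits lie in near pairs.*** Suppose trit $k$ is known. Then any two values of $\bar F=F\bmod Q$ differ by less than $Q/2$. So the change $\partial_u\bar F$ caused by setting bit $u$ is the residue of $\partial_uF$ of least absolute value.

Fix the low bits. For high $u$, this residue does not depend on the other high bits. Thus $\bar F$ is affine in the high bits, and
$$\sum_{u\text{ high}}|\partial_u\bar F|<Q/2.$$

If a high $u$ has a near partner, flipping that partner changes $\partial_u\bar F$ by at least $2^{k-c_1}$. The average of $|\partial_u\bar F|$ over the low bits is then at least $2^{k-c_1-1}$. So fewer than $2^{c_1+1}$ high bits have near partners. If this bound fails, report that the trit is unknown.

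A near pair of low bits has both positions in $[k/2-c_1,k/2]$, and only $O(1)$ bits lie there. Branch on all bits that lie in near pairs.

On each resulting subcube, restrict $F$, reduce its linear coefficients to $(-Q/2,Q/2]$, and delete the quadratic coefficients divisible by $Q$. Call the result $G$. It satisfies claims 1 and 2, and $\sum_v|G_{uv}|\le Q/16$ for each $u$.

***Few bits are heavy.*** Call $u$ *heavy* if its linear coefficient in $G$ has absolute value at least $3Q/8$. Suppose the trit is known and three bits are heavy. Set the other free bits to zero.

Every edge of the remaining three-dimensional cube changes $\bar F$ by more than $Q/4$ and less than $Q/2$. No path can rise twice in a row, so local maxima and minima alternate. The four edges in any one direction then contribute with the same sign to the third difference of $\bar F$. That difference has absolute value strictly between $Q$ and $2Q$. But it is divisible by $Q$, because $F$ is quadratic. This is a contradiction.

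So if three bits are heavy, report that the trit is unknown. Otherwise branch on the heavy bits. Each remaining bit changes $G$ by less than $3Q/8+Q/16<Q/2$, which is claim 3. ∎

### E. Proof of the Range Lemma (Lemma 11)

Different blocks share no bits, and bits outside the blocks occur only linearly. So it suffices to treat one block with arbitrary linear terms. Negation preserves this form, so it suffices to minimize.

Let $g_u$ be the amount that bit $u$ adds to its linear form, and let $\mathrm{val}(u)$ be the exponent of $2$ in $g_u$. There are $O(1)$ bits of each valuation, and $|g_u|=O(2^{\mathrm{val}(u)})$. Hence the bits of valuation at most $e$ have total absolute weight $O(2^e)$.

***Chain form.*** We divide the bits into *sources* and *sinks*.

- For $\ell\ell'$, the sources are the bits of $\ell$ and the sinks are the bits of $\ell'$. Put $k'=k$, $t_v=g_v$, and $c=0$.
- For $c\ell^2$ with $c\ne0$, let $k'$ be $k$ minus the exponent of $2$ in $2c$. The sources are the bits with $\mathrm{val}(u)\le k'/2$, and the others are sinks. Put $t_v=2cg_v$.

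Order the sources by increasing valuation and the sinks by decreasing valuation. Merge the two orders so that a source $u$ precedes a sink $v$ exactly when $\mathrm{val}(u)+\mathrm{val}(v)\le k'$. By Lemma 10(2), the objective is, up to a constant, $\Phi+cS^2$, where
$$S=\sum_{u\text{ source}}g_ub_u,\qquad\Phi=\sum_u\lambda_ub_u+\sum_{\text{source }u\text{ before sink }v}g_ut_vb_ub_v$$
for suitable integers $\lambda_u$.

***Pruning.*** An assignment to a prefix of the order gives a point $(S,\Phi)$, computed from the terms inside the prefix. We maintain a list of prefixes. At each step, extend every listed prefix in both ways to form the *candidates*. Keep one candidate for each vertex of their lower convex hull.

A sink creates no new value of $S$. A source replaces the hull by its Minkowski sum with a segment, which adds at most one lower vertex. So every list has size $O(n)$.

For a fixed completion, the objective depends on the prefix through $\Phi+cS^2+tS$, where $t$ is determined by the completion. If $c\le0$, this is concave in $S$ and increasing in $\Phi$. A discarded candidate can then be replaced by a kept one without increasing the objective. By induction, the final list contains an optimum.

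***The convex case.*** Let $c>0$, and suppose the final list contains no optimum. Choose an optimum with the longest possible listed prefix. Its next prefix is a discarded candidate $(S,\Phi)$.

No kept candidate has the same $S$, since exchanging the two would give an optimum with a longer listed prefix. So $(S,\Phi)$ lies on or above a hull edge, of slope $\psi$ say, whose ends have abscissas $S_-<S<S_+$.

Let $\Sigma$ be the sum of $g_ub_u$ over all later bits of this optimum, so that $t=2c\Sigma$. Comparing the prefix with the two ends of the edge gives
$$0\le(S_\pm-S)\big(\psi+c(S+S_\pm)+2c\Sigma\big).$$
Thus $\Sigma$ lies in a known interval of length $(S_+-S_-)/2$.

Let $e$ be the largest valuation of a source in the prefix. The interval has length $O(2^e)$. Every later bit has valuation at least $e$, so $2^e$ divides $\Sigma$. Only $O(1)$ values of $\Sigma$ are possible.

Try each discarded candidate that lies strictly between two consecutive hull abscissas, together with each of its possible values of $\Sigma$. Complete it by dynamic programming. The state consists of the weights $S'$ and $S''$ of the later sources and later sinks chosen so far. Each is zero until a bit of its kind is processed. Along any completion with total $\Sigma$:

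- If the last processed source has valuation $e'$, then $S'\equiv\Sigma\pmod{2^{e'}}$ and $|S'|=O(2^{e'})$.
- If the last processed sink has valuation $e''$, then $2^{e''}\mid S''$ and $|\Sigma-S''|=O(2^{e''})$.

Only $O(1)$ states per step satisfy these conditions. The state and the next bit determine the increment of $\Phi$, and the final state determines the square term. So it suffices to keep the least $\Phi$ for each state.

There are $O(n^2)$ runs of $O(n)$ steps each, on numbers of $O(n)$ bits. Every run produces only actual assignments, and one run produces an optimum. The best assignment among these runs and the final list is therefore a minimum. ∎
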